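\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mN}{\mathrm{N}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\mNE}{\mathrm{NE}}
\newcommand{\mNW}{\mathrm{NW}}
\newcommand{\mSE}{\mathrm{SE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\notion}[1]{\smallskip\noindent{\bf #1:}}

\begin{document}

\title[The Bishop and Knight Mate Needs Quadratic Time]{The Bishop and Knight Mate Needs Quadratic Time in the Worst Case: A Strategy for the Lone King}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
King, bishop and knight can checkmate a lone king on large $n\times n$ boards, for even $n$, by a method of Telesin that takes $O(n^2)$ moves. W\"astlund asked whether a linear number of moves might suffice, and posed the challenge of finding a defence that lasts $cn^2$ moves. We give such a defence. Suppose that the black king has at least $a$ files and $b$ ranks on each side of it, that $a$ and $b$ exceed a fixed constant, and that its distance from the white king or from the knight also exceeds that constant. Then black can avoid mate for $c\,ab$ moves, where $c>0$ is absolute. With the known upper bound, this shows that the longest mate for even $n$ takes $\Theta(n^2)$ moves. It also shows that the distance to mate in this four-piece endgame is not definable in linear integer arithmetic. The proof uses no computer calculations.
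\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An endgame table solves a chess endgame on one board. A strategy with a proof can solve it on all boards at once, and can explain why the stronger side wins. Jani\v{c}i\'c, Mari\'c and Malikovi\'c \cite{JMM19} gave such a proof for king and rook against king (KRK). They treated the board size $n$ as a variable and expressed the strategy, its invariants and its termination measure in linear integer arithmetic. Their work suggests two questions about harder endgames:

\begin{itemize}
\item How does the length of the fastest win grow with the board?
\item Can linear arithmetic always express how far white is from winning?
\end{itemize}

Of the four elementary mates against a lone king, those with a queen, a rook and two bishops take a number of moves linear in $n$. The fourth is the mate with bishop and knight (KBNK). Telesin \cite{Tel83} found a method that works on large boards and takes $O(n^2)$ moves. Kot\v{e}\v{s}ovec computed the longest mates up to $n=24$, and his table is accompanied by a conjecture of quadratic growth \cite{Kot17,OEIS}. W\"astlund \cite{Was25} gave a precise account of Telesin's method and left the order of growth open. He raised the possibility that white can drive the king towards a corner at a small constant speed, and he asked for a strategy with which black survives for $cn^2$ moves.

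We construct such a strategy. Throughout, distance means Chebyshev distance, and the fifty-move and repetition rules are not applied.

\begin{theorem}
\label{thm:main}
There are absolute constants $c>0$ and $K_0$ with the following property. Consider a legal KBNK position on a rectangular board, with either side to move, such that
\begin{enumerate}
\item there are at least $a$ files on each side of the black king and at least $b$ ranks on each side of it, where $a,b\ge K_0$;
\item at least one of the white king and the knight is at distance at least $K_0$ from the black king.
\end{enumerate}
Then black can avoid checkmate for at least $c\,ab$ moves, against any play by white.
\end{theorem}

So, from the middle of a large board, black survives for a time proportional to its area. Together with Telesin's method, this determines the order of the longest mate on even square boards (Corollary~\ref{cor:longest}). It also gives a negative answer to the second question, already with four pieces (Corollary~\ref{cor:lia}).

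The defence uses the fact that white moves only one piece at a time. The white king can follow a running black king only if it takes all of white's moves. The bishop and the knight are faster, and they can obstruct the run. The main step is to show that black can limit this delay to strictly less than one move for each move that these two pieces make, on average. Obstruction therefore leaves the white king behind. From this we deduce that black can stay inside a right-angled cone opening towards the middle of the board, up to a bounded error. White can thus gain only a bounded amount of ground during a run whose length is comparable to the width of the board.

\subsection*{Overview of the paper}
Section~\ref{sec:back} recalls what we need about linear arithmetic and the KBNK endgame. Section~\ref{sec:rep} sets up the game and defines black's basic strategy. Section~\ref{sec:reason} analyses this strategy, builds larger manoeuvres from it, and proves Theorem~\ref{thm:main}. Section~\ref{sec:beyond} derives consequences. Related work is the subject of Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

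\section{Background}
\label{sec:back}

The results recalled here are used only in Section~\ref{sec:beyond}. The proof of Theorem~\ref{thm:main} does not depend on them.

\subsection{Linear Arithmetic}

Linear integer arithmetic (LIA), or Presburger arithmetic, is the first-order theory of the integers with addition and order. Each of its formulae is equivalent to a Boolean combination of linear inequalities and linear congruences with constant moduli \cite{Pre29}. A position with a fixed set of pieces is described by $n$ and the coordinates of the pieces. Legal moves and checkmate are definable in LIA in terms of these numbers \cite{BHS12,JMM19}.

\subsection{The KBNK Endgame}
\label{sec:telesin}

The \emph{distance to mate} of a won position is the least number of moves in which white can force checkmate. The following upper bound is known.

\begin{theorem}[Telesin \cite{Tel83}; W\"astlund {\cite[Sections 3 and 4]{Was25}}]
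\label{thm:telesin}
On large $n\times n$ boards with $n$ even, white wins the KBNK endgame, apart from positions with an immediate stalemate or loss of a piece. The winning procedure takes $O(n^2)$ moves.
\end{theorem}

In this procedure, the king and the bishop hold the black king behind a diagonal barrier, and the barrier advances a little at a time. Black makes this particular procedure slow by running back and forth along the barrier. On the other hand, there are formations near an edge, with all the pieces close together, from which white mates in $O(n)$ moves \cite[Section 4]{Was25}. A lower bound has to show that no plan reaches such a formation quickly.

\section{Problem Representation}
\label{sec:rep}

\subsection{The Game}

We describe black's play on the unbounded board $\mathbb Z^2$, with $x$ increasing to the east and $y$ to the north. Every white move on a rectangular board is also a move on $\mathbb Z^2$. Black can therefore follow the same strategy on a rectangular board until it first calls for a square outside that board.

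\subsection*{Auxiliary Notions}
Unless stated otherwise, ``the king'' is the black king, and positions have black to move. King moves are named by compass directions.

\notion{Turn} A turn is a black move followed by a white move. A \emph{minor move} is a move of the bishop or the knight.

\notion{Colours} Squares of the bishop's colour are \emph{light}, and the others are \emph{dark}. A piece is called light or dark according to its current square.

\notion{Lines} The lines of the bishop are the two full diagonals through its square. We ignore any blocking of these lines by other pieces.

\notion{Open square} A square is \emph{closed} if the knight attacks it, or if it lies on a line of the bishop and is not the bishop's own square. Otherwise it is \emph{open}. Black may legally move to any adjacent open square at distance at least $2$ from the white king.

\notion{Loss} A king move by the vector $(u,v)$ has \emph{horizontal loss} $1-u$ and \emph{vertical loss} $1-v$. Their sum is its \emph{total loss}. These nonnegative numbers compare the move with $\mNE$. For a sequence of $T$ turns in which the king is displaced by $(\Delta x,\Delta y)$, we write
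\[
X=T-\Delta x,\qquad Y=T-\Delta y
\]
for the accumulated losses, and $\mu$ for the number of minor moves.

\notion{Lead} The leads $\ell_x$ and $\ell_y$ are the coordinates of the black king minus those of the white king.

\smallskip
If the knight is dark, all dark squares are open. If the knight is light, dark squares can be closed only by the knight, and light squares only by the bishop.

Once black captures a piece, checkmate is impossible. We therefore consider only plays in which black's strategy makes no capture.

\subsection{Basic Strategy for Black}
\label{sec:basic}

The basic strategy is used only while the kings are at distance at least $3$. Every move to an adjacent open square is then legal. Black captures whenever such a square holds a white piece. In the plays that we consider, the following thus holds at each of black's moves under this strategy:

\begin{itemize}
\item[(P)] If the knight is adjacent to the king, it lies on a line of the bishop. If the knight is light, the bishop is not adjacent to the king.
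\end{itemize}

The strategy \emph{NorthFirst} starts with the king on a dark square. It heads northeast and prefers to keep its northward speed when obstructed.

\begin{itemize}
\item[{\bf 1.}] If the king is dark, play the first of $\mNE,\mN,\mNW,\mSE$ that leads to an open square. There is one \emph{exception}: skip $\mN$ if the knight is at offset $(2,3)$ from the king and the square at offset $(0,3)$ from the king lies on a line of the bishop.
\item[{\bf 2.}] If the king is light and the knight is dark, play $\mN$.
\item[{\bf 3.}] If the king and the knight are both light, play the first of $\mNE,\mN,\mE,\mNW$ that leads to an open square.
\end{itemize}

Lemma~\ref{lem:moves} shows that these rules always supply a move. The strategy \emph{EastFirst} is obtained by exchanging $x$ and $y$.

\section{Reasoning About the Strategy}
\label{sec:reason}

\subsection{Exhaustive Analysis of One Period}

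Let black follow NorthFirst. If the knight is initially dark, the king plays $\mNE$ until the knight moves, and nothing is lost. We divide the rest of the play into \emph{periods}. The \emph{first part} of a period is a maximal sequence of turns that begin with a light knight. Its \emph{second part} is the following maximal sequence of turns that begin with a dark knight. In a complete period both parts are nonempty, and each ends with a knight move. There are no other knight moves.

In the second part, the king plays $\mN$ once if it is light, and otherwise plays only $\mNE$. Hence every period starts with a dark king, and every complete period ends with one.

Within a period, put the origin at the square that the knight occupies in the first part, and use the coordinates
\[
s=x+y,\qquad d=y-x .
\]
We write $[s,d]$ for a square in these coordinates, and call $y=(s+d)/2$ its \emph{height}. Both coordinates are even on light squares and odd on dark squares. The king's moves become
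\[
\mNE=[2,0],\quad \mN=[1,1],\quad \mE=[1,-1],\quad \mNW=[0,2],\quad \mSE=[0,-2],
\]
with total losses $0,1,1,2,2$. The lines of the bishop have the form $s=\text{const}$ and $d=\text{const}$, with even constants. In the first part, the closed dark squares are
\begin{equation}
\label{eq:ring}
[\pm1,\pm3]\quad\text{and}\quad[\pm3,\pm1].
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{\qquad\quad}lll@{}}
\hline
Dark square & \multicolumn{2}{l}{Possible moves} & Light square & \multicolumn{2}{l}{Possible moves}\\
\hline
$[-3,3]$  & $\mN$ to $[-2,4]$  & $\mNW$ to $[-3,5]$  & $[-2,2]$ & $\mNE$ & $\mE$ to $[-1,1]$\\
$[-1,3]$  & $\mN$ to $[0,4]$   & $\mNW$ to $[-1,5]$  & $[0,2]$  & $\mNE$ & $\mE$ to $[1,1]$\\
$[-5,1]$  & $\mN$ to $[-4,2]$  & $\mNW$ to $[-5,3]$  & $[-4,0]$ & $\mNE$ & $\mNW$ to $[-4,2]$\\
$[1,1]$   & $\mN$ to $[2,2]$   &                     & $[2,0]$  & $\mNE$ & $\mNW$ to $[2,2]$\\
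$[-5,-1]$ & $\mN$ to $[-4,0]$  & $\mNW$ to $[-5,1]$  & $[2,-2]$ & $\mNE$ & $\mE$ to $[3,-3]$\\
$[1,-1]$  & $\mN$ to $[2,0]$   & $\mNW$ to $[1,1]$   & & &\\
$[-3,-3]$ & $\mN$ to $[-2,-2]$ & $\mSE$ to $[-3,-5]$ & & &\\
$[-1,-3]$ & $\mN$ to $[0,-2]$  & $\mNW$ to $[-1,-1]$ & & &\\
\hline
\end{tabular}
\medskip
\caption{Moves of NorthFirst near a light knight on $[0,0]$}
\label{tbl:moves}
\end{table}

\begin{lemma}
\label{lem:moves}
NorthFirst always supplies a move. In the first part of a period, the move from a square in Table~\ref{tbl:moves} is one of those listed. From any other dark square it is $\mNE$, and from any other light square it is $\mNE$ or $\mN$.
\end{lemma}

\begin{proof}
In the second part, all moves lead to dark squares, which are open. Consider the first part.

The eight dark squares in the table are those from which $\mNE$ leads into \eqref{eq:ring}. From six of them, $\mNW$ is open. From $[-3,-3]$, the move $\mNW$ is closed and $\mSE$ is open. On $[1,1]$ the king is adjacent to the knight, so by (P) the bishop has $s=0$ or $d=0$. If $[2,2]$ were closed, the bishop would also have $s=2$ or $d=2$. It would then stand on $[0,2]$ or $[2,0]$, next to the king, contrary to (P). So $\mN$ is open from $[1,1]$.

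The exception in rule 1 concerns only $[-5,-1]$. It applies when $[-2,2]$ lies on a line of the bishop.

The light squares from which $\mN$ is closed are the five in the table, together with $[-4,-2]$, $[-2,-4]$ and $[0,-4]$. The king enters the light squares only by an $\mN$ move in the left half of the table. Its moves between light squares decrease neither coordinate. So the last three squares are never visited in the first part, and $[-4,0]$ is reached only directly from $[-5,-1]$.

From $[-2,2]$, $[0,2]$ and $[2,-2]$, the move $\mE$ is open. From $[-4,0]$ and $[2,0]$ it is closed, and we need $\mNE$ or $\mNW$ to be open. For a king on a light square $[s,d]$, the bishop closes both only if it stands on $[s+2,d+2]$. For $[2,0]$ this is $[4,2]$, which is excluded by (P), since the king is adjacent to the knight. For $[-4,0]$ it is $[-2,2]$. By the exception, that square was not on a line of the bishop one move earlier, so the bishop cannot be there now.
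\end{proof}

The total loss of a move is $2$ minus its increase in $s$. A complete period leads from a dark square to a dark square, so its total loss is even. We denote it by $2j$.

\begin{lemma}
\label{lem:routes}
A period, complete or not, has total loss at most $6$ and contains at most one move that is $\mE$ or $\mSE$. A complete period has the following properties.
\begin{enumerate}
\item[(a)] The coordinate $s$ never decreases. Its final value is at least $2$ more than its value on any dark square occupied or reached in the first part.
\item[(b)] If $\mSE$ is played, then $j=1$, and $d$ goes from $-3$ to $-5$. Otherwise $d$ is nondecreasing along the sequence of dark squares visited.
\item[(c)] If $[-5,-1]$ is visited in the first part, this happens before any loss, and the period starts at height at most $-3$.
\item[(d)] If $j=3$, the period starts at height at most $-2$, and it ends at height at least $2$ with $s\ge-1$. If it starts at height exactly $-2$, it ends at height at least $3$.
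\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because no move decreases $s$ and every move of the second part increases it.

Call a \emph{detour} the passage from a dark square of the table, left during the first part, to the next dark square visited. All losses occur in detours. We list the possible continuations according to where a detour starts. Each case uses the earlier ones.

\begin{itemize}
\item \emph{From $[-3,3]$ or $[-1,3]$.} The detour has loss $2$ and ends on $d=5$. No detour follows, and a complete period ends with $s\ge-1$.

\item \emph{From $[1,1]$.} The detour has loss $2$ and ends on $d=3$ with $s\ge3$. No detour follows.

\item \emph{From $[-5,1]$.} The detour has loss $2$. It ends on $d=3$, or by an $\mE$ move on $[\pm1,1]$. At most one detour follows, so the loss from here is at most $4$. If it equals $4$, a complete period ends on $d=5$ with $s\ge-1$, or on $d=3$ with $s\ge3$.

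\item \emph{From $[1,-1]$.} Either the king reaches $d=1$ with $s\ge1$ at loss $2$, or it reaches $[2,2]$ by $\mN,\mNW$ at loss $3$, as if it had passed through $[1,1]$. The loss from here is at most $4$. If it equals $4$, the period ends on $d=3$ with $s\ge3$.

\item \emph{From $[-5,-1]$.} The king cannot pass along $d=0$ through the knight's square, which is closed by (P). Either it reaches $d=1$ at loss $2$, or it reaches $[-4,2]$ by $\mN,\mNW$ at loss $3$, as if it had passed through $[-5,1]$. The loss from here is at most $6$. If it equals $6$, a complete period has one of the two endings listed for $[-5,1]$.

\item \emph{From $[-3,-3]$ or $[-1,-3]$.} The detour has loss $2$. It ends on $[-3,-5]$ by $\mSE$, on $[3,-3]$ by $\mE$, or on $d=-1$ with $s\ge-1$. Only in the last case can another detour follow, and it starts from $[1,-1]$. The loss from here is at most $6$. If it equals $6$, the period ends on $d=3$ with $s\ge3$.
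\end{itemize}

This proves the bound $6$ and part (b). No detour follows $\mSE$. Only the detour from $[1,1]$ can follow $\mE$, and it uses neither $\mE$ nor $\mSE$.

Finally, the squares $[-5,-1]$, $[-3,-3]$ and $[-1,-3]$ can start only the first detour of a period. Their heights are $-3$, $-3$ and $-2$, and all earlier moves are $\mNE$. A period with $j=3$ has a detour from one of them. The listed endings now give (c) and (d).
\end{proof}

\subsection{Amortized Analysis}

We want to compare $j$ with the number of minor moves. Each period contains two knight moves. The bishop, however, can obstruct the king with a line that it set up much earlier. We use a potential to carry such a move forward to the period in which it matters.

For $z\in\{s,d\}$, let $\alpha_z=1$ if the $z$-coordinate of the bishop exceeds that of the king, and let $\alpha_z=0$ otherwise. This does not depend on the origin. For a complete period, let $\beta_z$ be the number of bishop moves that change $z$, and define its \emph{credit} $\kappa$ by
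\[
\kappa_z=\beta_z+\alpha_z(\text{start})-\alpha_z(\text{end}),\qquad \kappa=\kappa_s+\kappa_d .
\]
A bishop move changes exactly one coordinate. So, over consecutive periods with $\beta$ bishop moves in all,
\begin{equation}
\label{eq:telescope}
\sum\kappa\le\beta+2 .
\end{equation}

Let $z_0$ and $z_1$ be the king's $z$-coordinates at the start and at the end of the period. We use two facts.

\begin{itemize}
\item[(C1)] We have $\kappa_z\ge-1$. Equality requires that the bishop has a constant coordinate $z=v$ with $z_1<v<z_0$.
\item[(C2)] Suppose that at one of black's moves in the period the bishop has $z=v>z_0$. Then $\kappa_z\ge1$, unless the bishop keeps $z=v$ until the end of the period and $v>z_1$.
\end{itemize}

Fact (C1) follows from the definition, since $v$ is even and $z_0,z_1$ are odd. For (C2), the value $v$ was either present at the start or produced by a move, and this contributes $1$ to $\kappa_z$. A later change of $z$ compensates for the term $\alpha_z(\text{end})$. If there is no later change and $v<z_1$, that term is zero.

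\begin{lemma}
\label{lem:credit}
Every complete period has $\kappa\ge0$. If $j\ge2$ and $\kappa=0$, then $j=2$, the king visits $[-5,-1]$ in the first part, and at the end of the period the bishop has $s=s_1+1$.
\end{lemma}

\begin{proof}
By (C1) and Lemma~\ref{lem:routes}, we always have $\kappa_s\ge0$. We also have $\kappa_d\ge0$, unless $\mSE$ is played and the bishop has $d=-4$ throughout. In that case $[-2,-2]$ was closed by the line $s=-2$. Since $s_0<-2<s_1$, fact (C2) gives $\kappa_s\ge1$. So $\kappa\ge0$.

Now let $j\ge2$ and $\kappa=0$. Then $\mSE$ is not played, and $\kappa_s=\kappa_d=0$. Say that a line $z=v$ is \emph{crossed} if $z_0<v<z_1$. By (C2), no line that the bishop has at one of black's moves is crossed.

If the first part consisted only of $\mNE$ moves and at most one $\mN$ from a dark square, we would have $j\le1$. So the first part contains a move $\mNW$ from a dark square, or a move other than $\mNE$ from a light square. Consider the first such move, and let it be made from $[p,q]$. We use Lemma~\ref{lem:routes}(a) and (b) in each case.

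\begin{itemize}
\item \emph{$\mNW$ from a dark square, with $\mN$ closed.} The bishop has $s=p+1$ or $d=q+1$. Both lines are crossed, which is impossible.

\item \emph{$\mN$ from a light square.} The bishop has $s=p+2$ or $d=q$. The king reaches the dark square $[p+1,q+1]$, so $s_1\ge p+3$ and $d_1\ge q+1$. Also $d_0=q-1$. Again both lines are crossed.

\item \emph{$\mE$ from a light square.} The bishop has $s=p+2$ or $d=q$, and the first of these lines is crossed as before. The loss after this move is $2$, so another detour follows. Hence $q=2$, that detour starts from $[1,1]$, and $d_0=1$, $d_1=3$. So the second line is crossed too.

\item \emph{$\mNW$ from $[2,0]$.} The bishop has $s=4$ or $d=0$. By (P) it also has $s=0$ or $d=0$. So it has $d=0$, and this line is crossed.

\item \emph{$\mNW$ from $[-4,0]$.} The bishop has $s=-2$ or $d=0$. The second line is crossed, so the bishop has $s=-2$.

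\item \emph{$\mNW$ from $[-5,-1]$, because of the exception.} The bishop has $s=-2$ or $d=2$. Suppose that it has $d=2$. By (C2) it keeps this line. Since $j\ge2$, the king's next move starts a detour from $[-5,1]$. The square $[-4,2]$ is on the line $d=2$, and by (P) the bishop does not stand on it. So it is closed, and the king plays $\mNW$ to $d=3$. Then the line $d=2$ is crossed. Hence the bishop has $s=-2$.
\end{itemize}

Only the last two cases can occur. In both, the king visits $[-5,-1]$ in the first part and the bishop has $s=-2$. By (C2) this line stays until the end of the period, and $s_1<-2$. Lemma~\ref{lem:routes}(a) gives $s_1=-3$, and Lemma~\ref{lem:routes}(d) gives $j=2$.
\end{proof}

Lemma~\ref{lem:credit} and the bound $j\le3$ show that $j\le2+\kappa$ in every complete period. We need a strict saving on average.

\begin{lemma}
\label{lem:four}
Among any four consecutive complete periods, at least one has $j\le1+\kappa$.
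\end{lemma}

\begin{proof}
A period with $j=2+\kappa$ is of one of two types: type I has $j=2$ and $\kappa=0$, and type II has $j=3$ and $\kappa=1$.

After a period of type I, the next period starts with the bishop on the line $s=s_0+1$. This line is crossed, so that period has $\kappa_s\ge1$. If it has $j=2$, it also has $\kappa_d\ge0$. So it is not of type I.

The two knight moves of a period raise the origin by at most four ranks. By Lemma~\ref{lem:routes}(d), the period after one of type II therefore starts at height at least $-2$. By Lemmas~\ref{lem:routes}(c) and~\ref{lem:credit}, it is not of type I. If it is of type II, it ends at height at least $3$. The period after that then starts at height at least $-1$ and is not of type II.

If four consecutive periods all had $j=2+\kappa$, the last three would be of type II. We have just excluded this.
\end{proof}

\begin{lemma}
\label{lem:northfirst}
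After any number of turns of NorthFirst,
\[
Y\le\tfrac{12}{13}\mu+8\qquad\text{and}\qquad X+Y\le\tfrac{24}{13}\mu+28 .
\]
\end{lemma}

\begin{proof}
Divide the complete periods into $g$ consecutive groups of four, with $\beta$ bishop moves in all. Then $8g+\beta\le\mu$. At most three complete periods and one incomplete period remain. By Lemma~\ref{lem:routes}, they have total loss at most $24$ and vertical loss at most $8$.

For one group, let $J$ and $\kappa'$ be the sums of $j$ and of $\kappa$. Lemma~\ref{lem:four} gives $J\le7+\kappa'$, and also $J\le12$. Hence
\[
13J\le12(7+\kappa')+12=12(8+\kappa').
\]
Summing over the groups and using \eqref{eq:telescope}, we get
\[
X+Y\le\tfrac{24}{13}(8g+\beta+2)+24\le\tfrac{24}{13}\mu+28 .
\]

The vertical loss $Y'$ of a group is at most $8$, with equality only if each of its periods contains $\mSE$. In that case all its other moves are $\mNE$. In fixed coordinates, the four squares from which $\mSE$ is played then have distinct values of $s$ and distinct values of $d$. When $\mSE$ is played, the square north of the king lies on a line of the bishop. A stationary bishop accounts for at most two of these four events. So $Y'\le7+\beta'$, where $\beta'$ is the number of bishop moves in the group. Hence $13Y'\le12(7+\beta')+8\le12(8+\beta')$. Summing gives the bound on $Y$.
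\end{proof}

\subsection{High-Level Manoeuvres}

We return to the coordinates $(x,y)$ and fix the constants
\[
\eps=\tfrac1{221},\qquad A=440,\qquad L=A+3,\qquad r=2L+2,\qquad K=3r+10 .
\]
By switching between NorthFirst and EastFirst, black can control both losses.

\begin{lemma}[Run]
\label{lem:run}
Black has a strategy, the \emph{run to the northeast}, that can be started in any position and continued as long as the kings are at distance at least $3$. After $T$ turns with $\mu$ minor moves:
\begin{enumerate}
\item[(a)] $X,Y\le(1-\eps)\mu+A$;
\item[(b)] $\Delta x,\Delta y\ge\eps T-A$;
\item[(c)] each of $\ell_x,\ell_y$ is at least its initial value plus $\eps\mu-A$.
\end{enumerate}
In particular, if $\ell_x\ge L$ or $\ell_y\ge L$ initially, the run can be continued indefinitely.
\end{lemma}

\begin{proof}
Divide the play into blocks, each ending with its $221$st minor move. In a block, black uses NorthFirst if $Y\ge X$ at the start of the block, and EastFirst otherwise. If the king is light at the start of a block, it first steps to an open dark neighbour. One exists, because a knight cannot attack all four orthogonal neighbours of a square. This step adds at most $2$ to each loss.

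By Lemma~\ref{lem:northfirst}, a block adds at most $408+28+4=440$ to $X+Y$. A NorthFirst block adds at most $220$ to $Y$, and an EastFirst block adds at most $220$ to $X$.

We claim that $\max(X,Y)\le220(k+1)$ up to the end of block $k$. This holds for $k=0$. After $k$ blocks we have $X+Y\le440k$, so the smaller loss is at most $220k$. The next block adds at most $440$ to it and at most $220$ to the other loss. This proves the claim by induction. During block $k+1$ we have $\mu\ge221k$, and (a) follows.

Part (b) follows from (a) and $\mu\le T$. The white king makes $T-\mu$ moves, so $\ell_x$ changes by at least $(T-X)-(T-\mu)=\mu-X$, and likewise for $\ell_y$. This gives (c). By (c), a lead that starts at $L$ or more never falls below $3$.
\end{proof}

By symmetry, there are runs in all four diagonal directions, with displacements and leads measured in the direction of the run. We say that the knight is \emph{far} if it is at distance at least $K$ from the black king.

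\begin{lemma}
\label{lem:separate}
For every positive integer $D$ there is a number $t(D)$ with the following property. In any run of $t(D)$ turns, either both leads grow by at least $D$, or the knight is far at the start or at the end.
\end{lemma}

\begin{proof}
Put $m=(D+A)/\eps$ and $t(D)=(2m+2K+A)/\eps$. If $\mu\ge m$, apply Lemma~\ref{lem:run}(c). Otherwise the knight moves by at most $2m$ files, while the king moves by at least $2m+2K$ files. The difference of their files changes by at least $2K$, so its absolute value is at least $K$ at the start or at the end.
\end{proof}

\begin{lemma}[Climb]
\label{lem:climb}
For every positive integer $G$ there is a number $\tau(G)$ with the following property. Suppose that $\ell_y\ge3L$, or that the kings are at distance at least $2\tau(G)+L$. Then within $\tau(G)$ turns black can reach a position in which the king is on its initial file, at least $G$ ranks further north, and at distance at least $L$ from the white king.
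\end{lemma}

\begin{proof}
Black runs northeast for $t=(G+2A)/\eps$ turns. Both coordinates grow by at least $G+A$ and by at most $t$. Black then runs northwest until the king is back on its initial file. By Lemma~\ref{lem:run}(b), this takes at most $(t+A)/\eps$ turns and lowers $y$ by at most $A$. Put $\tau(G)=t+(t+A)/\eps$.

During the two runs, $\ell_y$ falls by at most $2A$, and the distance between the kings falls by at most $2\tau(G)$. Under either hypothesis that distance stays at least $L$, so both runs can be carried out.
\end{proof}

Call a position \emph{safe} if the kings are at distance at least $L$ or the knight is far. The next lemma handles the white king. It allows black to choose a right-angled cone and stay in it, up to a bounded error.

\begin{lemma}[Round]
\label{lem:round}
There are absolute integer constants $H_0\ge C\ge1$ such that the following holds for every integer $H\ge H_0$. From any safe position black has a strategy, a \emph{round directed north}, under which the displacement of the king always satisfies
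\begin{equation}
\label{eq:cone}
|\Delta x|\le\Delta y+C,\qquad \Delta y\le2H .
\end{equation}
The round either continues forever, or ends after at least one turn in a safe position. If it ends, then $|\Delta x|\le\Delta y$ (a \emph{free} round) or $\Delta y\ge H$ (a \emph{long} round).
\end{lemma}

\begin{proof}
Put $\varphi=|\Delta x|-\Delta y$. A move increases $\varphi$ by at most its vertical loss, and hence by at most $2$. We first describe four steps that do not depend on $H$.

\smallskip\noindent
{\bf 1.} \emph{Separate.} If the knight is far at any time in this step, including at its start, black passes to step 2. Otherwise the kings are initially at distance at least $L$, so one lead is at least $L$ for a suitable diagonal direction. Black runs in that direction for $t(D)$ turns, where $D=2t(L)+3$. By Lemma~\ref{lem:separate}, the kings are then at distance at least $D$.

Black next runs for $t(L)$ turns, to the northeast if $\ell_x\ge0$ and to the northwest otherwise. By the choice of $D$, the kings stay at distance at least $3$. By Lemma~\ref{lem:separate} we then have $|\ell_x|\ge L$, and black passes to step 4.

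\smallskip\noindent
{\bf 2.} \emph{Wait.} Here the knight is initially far. The goal is a position with a dark king and $\ell_x\ne0$.

As long as $\ell_x=0$, black plays moves that change the file. White can restore $\ell_x=0$ only by a king move, so the bishop and the knight stand still while this continues. Black's moves are as follows. If the king is initially light, it steps east. If it is then on the bishop's file, it makes one diagonal step away from the rank of the white king. It is now on a dark square that is not on the bishop's file. The lines of the bishop meet its rank in at most two squares, placed symmetrically about the bishop's file. So one of the king's two horizontal neighbours lies on neither line. The king moves back and forth between its square and that neighbour.

As soon as $\ell_x\ne0$ with black to move, this procedure stops. If the king is light at that time, it makes one horizontal step away from the white king. After white's reply we still have $\ell_x\ne0$.

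During this step the king stays within distance $4$ of the square where the step began, and white makes at most two minor moves. The knight therefore stays at distance at least $K-8$ from the king, and all the squares used are open. None of them is next to the white king, because kings on one file are at least two ranks apart. So all the moves are legal. The step may last forever.

\smallskip\noindent
{\bf 3.} \emph{BreakAway.} By reflection in a file, assume that $\ell_x\ge1$. Black plays only $\mNE$ and $\mSE$ until white has made $L$ minor moves in this step. The lead $\ell_x$ never falls and grows with each minor move. So the white king does not interfere, and $\ell_x\ge L$ at the end. The king stays dark, so the bishop does not interfere either.

Let $Q$ be the set of squares within distance $r=2L+2$ of the knight's square at the start of this step. During the step, the knight occupies and attacks only squares of $Q$. Consider two paths for the king: $\mNE$ forever, or $2r+1$ moves $\mSE$ followed by $\mNE$ forever. The values of $y-x$ on their final rays differ by $4r+2$, while the values of $y-x$ on $Q$ differ by at most $4r$. So one of the rays misses $Q$. The initial $\mSE$ segment also misses $Q$, since $K-8>3r+1$. Black follows a path that misses $Q$. Its vertical loss is at most $4r+2$.

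\smallskip
Throughout steps 1--3 we have $\varphi\le G_1$, where
\[
G_1=2t(D)+2t(L)+8+(4r+2).
\]

\smallskip\noindent
{\bf 4.} \emph{Overtake and climb.} By reflection in a file, assume that $\ell_x\ge L$. Put $D_1=2\tau(G_1)+L$. If the kings are at distance at least $D_1$, black climbs at least $G_1$ ranks by Lemma~\ref{lem:climb}, and the round ends.

Otherwise $\ell_y>-D_1$. Black runs northeast until white has made $m_1=(D_1+3L+A)/\eps$ minor moves in this run. The run can be continued because $\ell_x\ge L$ at its start. By Lemma~\ref{lem:run}(a) we have $\varphi\le G_2$ throughout, where $G_2=G_1+m_1+A$. By Lemma~\ref{lem:run}(c), the run ends with $\ell_y\ge3L$. Black now climbs at least $G_2$ ranks, and the round ends.

In both cases the final position is safe and has $\varphi\le0$, so the round is free. At all times
\[
\varphi\le C:=G_2+2\max(\tau(G_1),\tau(G_2)).
\]

\smallskip
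It remains to bound $\Delta y$. Step 1 and the climb have bounded length. The other stages contain at most $2+L+m_1$ minor moves. So the number of minor moves in the whole round is at most an absolute constant $m_2$, however long the round lasts. The knight stays within distance $2m_2$ of its initial square. It is therefore far whenever the king is outside a fixed set of fewer than $4m_2+2K$ ranks.

Put $H_0=\max(C,4m_2+2K)$, and let black end the round early as soon as $\Delta y\ge H$ and the knight is far. The position is then safe and the round is long. The king changes its rank by at most one per move, so this happens before $\Delta y$ can exceed $H+H_0\le2H$.
\end{proof}

\subsection{Gluing the Lemmas Together}

By symmetry, rounds can be directed north, south, east or west. Put the origin at the initial square of the black king, and let $R=|x|+|y|$ for its current square. Call a round \emph{inward} if it is directed so as to reduce the absolute value of one coordinate, and this absolute value is at least $2H$ at its start. By \eqref{eq:cone}, that coordinate does not pass through zero during the round. Hence:

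\begin{itemize}
\item[(R)] During an inward round, $R$ exceeds its initial value by at most $C$. At the end of a free inward round, $R$ is at most its initial value.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K_0=\max(K+2,10H_0)$. The position at black's first move is then safe, whichever side starts. By symmetry assume that $a\ge b$, and put $H=\lfloor b/10\rfloor$, so that $H\ge H_0\ge C$.

Black plays one round after another. If $|y|\ge2H$, the next round is directed vertically towards $y=0$. Otherwise it is directed horizontally towards $x=0$, in either direction if $x=0$.

During a horizontal round, $|y|\le4H+C$. During a vertical round, $|y|$ exceeds its initial value by at most $C$, and at the end it is at most its initial value. So at all times
\[
|y|\le4H+2C\le b .
\]

A round that is not inward is horizontal and starts with $|x|,|y|<2H$. During it, $|x|\le2H+C$ and $|y|\le4H+C$, so $R\le8H$. Together with (R), this shows that a round preceded by $k$ long rounds starts with $R\le8H+kC$, and satisfies $R\le8H+(k+1)C$ throughout.

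The strategy supplies legal moves until it calls for a square outside the board. If that never happens, black is never mated. Otherwise that square has $R\ge|x|>a$, and the number $k$ of long rounds already completed satisfies
\[
(k+1)C>a-8H\ge a/5 .
\]
Since $a\ge10C$, we get $k\ge a/(10C)$. Each long round takes at least $H\ge b/20$ turns. So black has made at least $ab/(200C)$ legal moves, and the theorem holds with $c=1/(200C)$.
\end{proof}

\section{Steps Beyond}
\label{sec:beyond}

\subsection{Longest and Typical Mates}

\begin{corollary}
\label{cor:longest}
For even $n$, the largest distance to mate among won KBNK positions on the $n\times n$ board is $\Theta(n^2)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:telesin}. For the lower bound, take a legal position with the black king on a central square and all three white pieces far from it. It is won by Theorem~\ref{thm:telesin}, and Theorem~\ref{thm:main} applies with $a=b=n/2-1$.
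\end{proof}

Slow mates are also the typical case. For example, a version of the fifty-move rule that allowed a number of moves proportional to $n$ would make almost all KBNK positions drawn.

\begin{corollary}
\label{cor:typical}
Let $f(n)=o(n^2)$. Among the legal KBNK positions on the $n\times n$ board, the proportion from which white can force mate within $f(n)$ moves tends to $0$.
\end{corollary}

\begin{proof}
Fix $\eta>0$. In all but a proportion $4\eta+o(1)$ of the legal positions, the black king has at least $\eta n$ files and ranks on each side and is at distance at least $K_0$ from the white king. From these positions black survives $c\eta^2n^2$ moves, which exceeds $f(n)$ for large $n$. Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\subsection{Unbounded Boards}

The same rounds show that white cannot drive the king at a constant speed in any direction.

\begin{corollary}
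\label{cor:sqrt}
From any safe KBNK position on $\mathbb Z^2$, black can play so that, until a white piece is captured, the king is within distance $O(\sqrt t)$ of its initial square after $t\ge1$ turns. The implied constant is absolute.
\end{corollary}

\begin{proof}
For each round, black takes $H=\max(H_0,\lfloor R/4\rfloor)$ and reduces the coordinate of larger absolute value. A round that starts with $R<4H_0$ keeps $R\le9H_0$. Any other round is inward. If it is free, it does not increase $R$. If it is long, it takes at least $R/8$ turns and increases $R^2$ by at most $2CR+C^2\le3CR$. Hence $R^2\le81H_0^2+24Ct$ at the start of each round, and (R) covers the times in between.
\end{proof}

\subsection{Limits of Linear Arithmetic}

Let $F$ be a partial function from pairs (board size $n$, KBNK position with white to move) to the natural numbers. Call $F$ a \emph{progress measure} if, for some constant $k$, white can force from each position in its domain, within $k$ moves, either mate or a position in its domain with a smaller value.

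\begin{corollary}
\label{cor:lia}
Let $F$ be a progress measure whose graph is definable in LIA. For all sufficiently large $n$, its domain contains no position in which the black king has at least $n/4$ files and ranks on each side and is at distance at least $K_0$ from the white king. In particular, the distance to mate in KBNK, as a function of $n$ and the position, is not definable in LIA.
\end{corollary}

\begin{proof}
Write the formula $F(n,p)=w$ as a Boolean combination of linear inequalities and congruences, and let $M$ be a common multiple of the moduli. All coordinates in $p$ lie between $0$ and $n$. So there is a constant $B$ such that, for $w>Bn$, replacing $w$ by $w+M$ changes the truth value of no atom. Since $F$ is a function, it follows that $F(n,p)\le Bn$.

White therefore mates from every position in the domain within $k(Bn+1)$ moves. By Theorem~\ref{thm:main}, the positions described need at least $cn^2/16$ moves, which proves the first claim. The distance to mate is a progress measure on the won positions, with $k=1$. By Theorem~\ref{thm:telesin}, its domain contains such positions for all large even $n$.
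\end{proof}

The corollary concerns measures with a single numerical value. It does not exclude a correctness proof based on a lexicographic pair of LIA terms, such as the pair used for KRK in \cite{JMM19}. It does show that a lexicographic measure of this kind for KBNK needs at least two unbounded components, since components with constant bounds can be merged with one unbounded component into a single definable value.

\section{Related Work}
\label{sec:related}

The closest work is that of Telesin \cite{Tel83} and W\"astlund \cite{Was25}, to whom the upper bound in Corollary~\ref{cor:longest} is due. The observation that black slows Telesin's method by long diagonal runs appears in \cite{Was25}, as does the problem solved here. Our contribution is a defence that works against every strategy for white, including those that use the knight and the bishop to interrupt the runs.

Kot\v{e}\v{s}ovec \cite{Kot17,OEIS} computed longest mates for many endgames on square boards. The conjectured asymptotic values are $3n/2$ for the queen and $11n/4$ for two bishops. For bishop and knight, with even $n$, the conjectured value is about $n^2/6+3n$; see the discussion in \cite{Was25}. Thanatipanonda \cite{Tha06,Tha14} studied the number of moves needed in rook endgames on $m\times n$ boards. Jani\v{c}i\'c, Mari\'c and Malikovi\'c \cite{JMM19} formally verified a winning KRK strategy for all $n\ge4$, without aiming at optimal play.

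Brumleve, Hamkins and Schlicht \cite{BHS12} showed that, for fixed material on the unbounded board, mate in any fixed number of moves is definable in Presburger arithmetic. Corollary~\ref{cor:lia} concerns the case in which the number of moves is a variable. Hardness results for generalized chess include the theorem of Fraenkel and Lichtenstein \cite{FL81}, where the number of pieces grows with the board, and a recent simulation of counter machines with a bounded number of pieces on the unbounded board \cite{CM}. Both use specially constructed positions. Our lower bound applies to ordinary positions of an elementary endgame.

Three general ideas lie behind the proof. The credit of a period is an instance of the potential method \cite{Tar85}. The rule in Lemma~\ref{lem:run}, which protects whichever coordinate has lost more, is a simple case of Blackwell's approachability argument \cite{Bla56}. Finally, when white gives up the opposition in a round, white in effect chooses a diagonal, and black chooses the direction along it. This resembles the balancing games of Spencer \cite{Spe77} and the game of Kohn and Serfaty \cite{KS06}, in which leaving a region also takes quadratic time. We use no theorem from these four papers.

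\section{Conclusions}
\label{sec:concl}

We have shown that a lone king in the middle of a large board, not initially close to both the white king and the knight, resists the bishop and knight mate for a time proportional to the area of the board. On even square boards, Telesin's method is therefore optimal in the worst case up to a constant factor. Three questions remain.

\begin{itemize}
\item \emph{The leading constant.} Our constant $c$ is effective but very small. We have proved the conjectured order of growth, and the coefficient $1/6$ remains open.

\item \emph{More material.} The analysis of a period uses the fact that there is one knight and one bishop. It does not decide whether a second knight reduces the mating time to linear.

\item \emph{Formal verification.} The proof has not been checked in a proof assistant. Its local part consists of Table~\ref{tbl:moves} and linear conditions on the bishop's coordinates, and its global part is an induction over rounds. This division seems well suited to the combination of SMT solving and interactive proof used in \cite{JMM19}.
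\end{itemize}

\end{document}
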